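# The generalized Bregman distances of operator splitting schemes: sharp ergodic rates in the worst case and on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue proved an $O(1/k)$ ergodic rate for a gap of twenty operator splitting schemes, and placed this gap between the lower and the upper generalized Bregman distance. We determine the rates of these two distances to the limit point. We work in finite dimension, with positive definite metrics, and with limits in the relative interior of the domain. For every scheme, the lower distance is $o(1/k)$ and no better, while the upper distance can tend to zero arbitrarily slowly. If a uniformly random linear term is added to the problem, and the solution sets stay nonempty and bounded, the mean upper distance is $O(\log k/k)$. An example shows that the logarithm is necessary for every scheme. The upper bound rests on a result for arbitrary maximally monotone operators under the same perturbation: the number of steps that halves the distance to the solution exceeds $k$ with probability $O(1/k)$. This order is sharp, and the constant is polynomial in the dimension.

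## 1 Introduction

We consider splitting schemes for
$$
\min_{x\in\mathbb R^N}\ f(x)+g(Ax)\qquad\text{and}\qquad \min_{x\in\mathbb R^N}\ f(x)+g(Ax)+h(Bx), \tag{1}
$$
where $f,g,h$ are proper, lower semi-continuous and convex, and $A,B$ are matrices.

In [19], Xue treats twenty Lagrangian (LAG), primal-dual (PDS) and hybrid (MIX) schemes as instances of one generalized proximal point algorithm (PPA). They include the proximal alternating direction method of multipliers (ADMM) and the primal-dual hybrid gradient method (PDHG) [6]. A gap $\Pi$, evaluated at the ergodic iterate, is shown to be $O(1/k)$ [19, Theorems 2, 4 and 5]. It is interpreted through
$$
0\le D^\flat\le \Pi\le D^\sharp ,
$$
where $D^\flat$ and $D^\sharp$ are the generalized Bregman distances of [5, 10]. Only $D^\sharp$ controls the Bregman distance for every subgradient. For the $\ell^1$-norm, for example, it bounds the mass outside the support of the solution. This leads to two questions.

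1. *Does the $O(1/k)$ rate extend to $D^\sharp$, and can it be improved for $D^\flat$?*
2. *If it fails for $D^\sharp$ in the worst case, what is the exact rate on average over the data?*

Table 1 gives the answers. They assume positive definite metrics (Sect. 2.2) and a limit in the relative interior of the domain. The last column also assumes that the perturbed problems have nonempty, bounded solution sets (Sect. 2.3), contained in that relative interior.

**Table 1** Ergodic rates, measured at the limit. No entry can be improved, for any of the schemes.

| quantity | a fixed problem | mean over linear perturbations |
|---|---|---|
| $D^\flat$ | $o(1/k)$ | $o(1/k)$ |
| $\Pi$ | $O(1/k)$ [19] | $O(1/k)$ [19] |
| $D^\sharp$ | $o(1)$ | $O(\log k/k)$ |

Our contributions are the following.

- We prove all six lower bounds for each scheme and for arbitrary matrices $A,B$, with examples that do not depend on $k$ (Sect. 3).
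- We show that a randomly perturbed monotone inclusion is solved at a linear rate whose time constant has a $1/k$ tail (Sect. 4). No error bound is assumed. Consequently the iterates themselves converge at the rate $O(1/k)$ in the mean.
- We prove the matching upper bounds for $D^\flat$ and $D^\sharp$ (Sect. 5).

The closest earlier result to Sect. 4 is the linear convergence of the PPA for almost every perturbation [14, 15], which rests on Mignot's theorem [11]. It does not bound the distribution of the rate. The probabilistic bounds known to us concern matrix games [2] and linear programs [18] with random matrices.

## 2 Preliminaries

### 2.1 Notations and definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|c\|_{\mathcal S}^2=\langle c|\mathcal Sc\rangle$, $\mathbb B(y,r)$ for a closed ball, and $|E|$ for the Lebesgue measure of a set $E$. A *$j$-disc* is a closed ball in a $j$-dimensional affine subspace.

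In each class of [19], the optimality condition of (1) is $0\in\mathcal Ac$. Here $c\in\mathbb R^n$, $\mathcal A=\partial q+\mathcal K$, and $\mathcal K$ is skew-symmetric, as listed in Table 2.

**Table 2** The three classes

| class | $c$ | $q(c)$ | $\mathcal Kc$ |
|---|---|---|---|
| LAG | $(x,a,p)$ | $f(x)+g(a)$ | $(A^\top p,\ -p,\ a-Ax)$ |
| PDS | $(x,p)$ | $f(x)+g^*(p)$ | $(A^\top p,\ -Ax)$ |
| MIX | $(x,a,b,p)$ | $f(x)+g(a)+h^*(b)$ | $(B^\top b+A^\top p,\ -p,\ -Bx,\ a-Ax)$ |

We also consider the *tilted* problem $t\in\mathcal Ac$, where $t\in\mathbb R^n$. For the PDS class, it is the optimality condition of
$$
\min_x\ f(x)-\langle t_x|x\rangle+g(Ax+t_p).
$$

Let $c^\circ\in\mathcal A^{-1}t$ and $c\in\operatorname{dom}q$, and consider the numbers
$$
q(c)-q(c^\circ)-\langle s|c-c^\circ\rangle,\qquad s\in\partial q(c^\circ).
$$
Their infimum is $D^\flat(c,c^\circ)$ and their supremum is $D^\sharp(c,c^\circ)$. The gap $\Pi(c,c^\circ)$ is the value at $s=t-\mathcal Kc^\circ$.

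If $c^\circ\in\operatorname{ri}\operatorname{dom}q$ and $u=c-c^\circ$, then by [13, Theorem 23.4],
$$
D^\flat(c,c^\circ)=q(c)-q(c^\circ)-q'(c^\circ;u),\qquad 
D^\sharp(c,c^\circ)=q(c)-q(c^\circ)+q'(c^\circ;-u). \tag{2}
$$
At a relative boundary point, arbitrarily large normal vectors can be added to $s$, so $D^\sharp(\cdot,c^\circ)=+\infty$ on $\operatorname{ri}\operatorname{dom}q$. This is the reason for the interiority assumption.

### 2.2 Some existing results on the generalized PPA

Applied to the tilted problem, the schemes of [19] read
$$
t\in\mathcal A\tilde c^k+\mathcal Q(\tilde c^k-c^k),\qquad c^{k+1}=c^k+\mathcal M(\tilde c^k-c^k). \tag{3}
$$
The matrices $\mathcal Q$ and $\mathcal M$ do not depend on $f,g,h$ or $t$. We call (3) *admissible* if $\mathcal M$ is invertible and
$$
\mathcal S=\mathcal Q\mathcal M^{-1},\qquad \mathcal G=\mathcal Q+\mathcal Q^\top-\mathcal M^\top\mathcal Q
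$$
are symmetric and positive definite. This is the hypothesis of [19, Theorem 1], and we assume it throughout. It gives $\mathcal Q+\mathcal Q^\top\succ\mathcal G$, so $(\mathcal A+\mathcal Q)^{-1}$ is everywhere defined and Lipschitz continuous.

Let $\chi\ge1$ bound the norms of $\mathcal S^{\pm1}$, $\mathcal M^{\pm1}$ and $\mathcal G^{-1}$. The letter $C$ denotes constants $\ge 1$ that depend only on $\chi$ and may change from line to line. Put
$$
d^k=c^k-\tilde c^k,\qquad \hat c^k=\frac1k\sum_{i=0}^{k-1}\tilde c^i .
$$
Then $t+\mathcal Qd^k\in\mathcal A\tilde c^k$ and $c^{k+1}=c^k-\mathcal Md^k$.

**Lemma 1** ([19]). *Let $\mathcal A$ be maximally monotone and $c^\circ\in\mathcal A^{-1}t$. Then the following hold.*

(i) *For every $c\in\mathbb R^n$,*
$$
2\langle\mathcal Qd^k|\tilde c^k-c\rangle=\|c^k-c\|_{\mathcal S}^2-\|c^{k+1}-c\|_{\mathcal S}^2-\|d^k\|_{\mathcal G}^2 .
$$

(ii) *The sequence $\|c^k-c^\circ\|_{\mathcal S}$ is non-increasing, and*
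$$
\|\tilde c^k-c^\circ\|\le2\sqrt\chi\,\|c^k-c^\circ\|_{\mathcal S},\qquad 
\|d^{i+k}\|\le C\min\Big\{\|d^i\|,\frac{\|c^i-c^\circ\|_{\mathcal S}}{\sqrt{k+1}}\Big\}.
$$

(iii) *Both $c^k$ and $\tilde c^k$ converge to a point $c^\star\in\mathcal A^{-1}t$.*

(iv) *If $\mathcal A=\partial q+\mathcal K$, then*
$$
k\,\Pi(\hat c^k,c^\circ)\le\sum_{i\ge0}\Pi(\tilde c^i,c^\circ)\le\tfrac12\|c^0-c^\circ\|^2_{\mathcal S}.
$$

*Proof.* (i) Expand $\|c^k-c-\mathcal Md^k\|_{\mathcal S}^2$.

(ii) For $c=c^\circ$, the left side of (i) is non-negative by monotonicity. This gives the first two claims and $\sum_{l\ge i}\|d^l\|_{\mathcal G}^2\le\|c^i-c^\circ\|_{\mathcal S}^2$. The same computation, applied to the difference between the sequence and its shift, shows that $\|\mathcal Md^k\|_{\mathcal S}$ is non-increasing. The bound on $d^{i+k}$ follows.

(iii) This is [19, Theorem 1], together with $d^k\to0$.

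(iv) Convexity of $q$ and skew-symmetry of $\mathcal K$ give $\Pi(\tilde c^i,c^\circ)\le\langle\mathcal Qd^i|\tilde c^i-c^\circ\rangle$. Sum (i) and apply Jensen's inequality. ∎

From now on, $c^\star=c^\star(t)$ denotes the limit.

### 2.3 Randomly tilted problems

Fix $c^0$ and $\sigma>0$. The symbols $\mathbb P$ and $\mathbb E$ refer to $t$ uniformly distributed on $\Omega=[-\sigma,\sigma]^n$. We use the following condition.

> **(B)** For every $s\in2\Omega$, the set $\mathcal A^{-1}s$ is nonempty and contained in $\mathbb B(c^0,\Delta)$.

If $\operatorname{zer}\mathcal A$ is nonempty and bounded, then $0\in\operatorname{int}\operatorname{ran}\mathcal A$ and $\mathcal A^{-1}$ is locally bounded there [16, Chapter 12]. In that case (B) holds for small $\sigma$ and some $\Delta$.

The iterates are continuous in $t$. Hence $c^\star(t)$ and the other random quantities below are Borel measurable.

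## 3 Lower bounds for every scheme

### 3.1 The test problems

Fix a class, the matrices $A,B$, and an admissible scheme. A *test problem* is (1) with
$$
f(x)=\varphi(x_1)+\tfrac12\sum_{i\ge2}x_i^2,\qquad g=0,\qquad h=0 .
$$
Here $\varphi:\mathbb R\to\mathbb R$ is convex, equals $-\xi$ for $\xi\le0$, and is non-decreasing on $[0,\infty)$. In each class $\operatorname{dom}q$ is a subspace, so the interiority assumption holds. We start from the point $c^0$ with $x^0=e_1$, with $a^0=Ae_1$ if this block is present, and with all other blocks zero.

The inclusion $s\in\mathcal Ac$ can be solved explicitly.

- For PDS, it says that $p=0$ and $s_x\in\partial f(x)$.
- For LAG, it says that $p=-s_a$, $a=Ax+s_p$ and $s_x+A^\top s_a\in\partial f(x)$.
- For MIX, it says the same as for LAG, together with $b=0$.

Thus there is a matrix $\mathcal F$, independent of $\varphi$ and with zero first row and first column, such that
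$$
\operatorname{gra}\mathcal A=\big\{(\xi c^0+\mathcal Fs,\ s):\ \langle s|c^0\rangle\in\partial\varphi(\xi)\big\}. \tag{4}
$$
Let $\xi_k$ be the first coordinate of $\tilde c^k$, and put
$$
\kappa=\|c^0\|^2_{\mathcal S},\qquad u_k=\langle\mathcal Sc^k|c^0\rangle/\kappa,\qquad \gamma=-\langle t|c^0\rangle,\qquad \delta=\varphi'_-(2).
$$
The next lemma reduces every scheme to a scalar recursion.

**Lemma 2.** *There are constants $\delta_0\in(0,1]$ and $C_1$, independent of $\varphi$ and $t$, with the following property. If $\delta\le\delta_0$, $\|t\|\le\delta_0$ and $0\le\gamma\le\frac12$, then:*

(i) *$u_0=1$ and $\kappa(u_k-u_{k+1})\in\partial\varphi(\xi_k)+\gamma$;*

(ii) *$|u_k-\xi_k|\le\frac18$, and if $t=0$, also $|u_k-\xi_k|\le C_1/\sqrt{k+1}$;*

(iii) *$\xi_k\ge\frac38$ whenever $k(\delta+\gamma)\le\kappa/2$, and for all $k\geq 1$,*
$$
\sum_{i<k}\xi_i\ \ge\ \frac38\min\Big\{k,\frac{\kappa}{2(\delta+\gamma)}\Big\}-C_1. \tag{5}
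$$

*Proof.* By (4), $c^\circ=\mathcal Ft$ is a solution, so Lemma 1 applies.

(i) We have $\mathcal S(c^k-c^{k+1})=\mathcal Qd^k$. Apply (4) with $s=t+\mathcal Qd^k$.

(ii) By (4), $c^k=\xi_kc^0+\mathcal F(t+\mathcal Qd^k)+d^k$. So $|u_k-\xi_k|$ is at most a fixed multiple of $\|t\|+\|d^k\|$. For $t=0$, the second claim now follows from Lemma 1(ii).

For the first claim, take $\delta_1\in\partial\varphi(1)\subset[0,\delta]$. Then $\delta_1e_1\in\mathcal Ac^0$, and monotonicity gives
$$
\tfrac12\|d^0\|_{\mathcal G}^2\le\langle\mathcal Qd^0|d^0\rangle\le(\delta+\|t\|)\|d^0\| .
$$
Hence $\|d^k\|\le C(\delta+\|t\|)$ for all $k$, and it suffices to choose $\delta_0$ small.

(iii) If $u_k\in[\frac12,1]$, then $\xi_k\in[\frac38,\frac98]$, and (i) gives $0\le u_k-u_{k+1}\le(\delta+\gamma)/\kappa$. The first claim follows by induction. Since $q$ is separable in the first coordinate,
$$
\Pi(\tilde c^i,c^\circ)\ge\varphi(\xi_i)+\gamma\xi_i\ge\tfrac12\max\{-\xi_i,0\}.
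$$
By Lemma 1(iv), the negative parts of the $\xi_i$ have sum at most $\|c^0-\mathcal Ft\|^2_{\mathcal S}$. This is bounded uniformly in $t$, which proves (5). ∎

### 3.2 The lower bounds

**Theorem 1** (Lower bounds). *Fix a class, the matrices $A,B$, an admissible scheme, and a positive sequence $\varepsilon_k\to0$. Each of the following statements holds for some test problem and all large $k$. In* (ii) *and* (iii), *$\sigma$ is any sufficiently small fixed number, condition* (B) *holds, and $b_0>0$ does not depend on $k$.*

(i) [No rate for $D^\sharp$] *For $t=0$, the solution is unique and $D^\sharp(\hat c^k,c^\star)\ge\varepsilon_k$.*

(ii) [Logarithmic loss] *$\mathbb E\,D^\sharp(\hat c^k,c^\star)\ge b_0\log k/k$.*

(iii) [The smaller quantities] *$\Pi(\hat c^k,c^\star)\ge b_0/k$ and $D^\flat(\hat c^k,c^\star)\ge\varepsilon_k/k$, both for $t=0$ and in the mean.*

*If $\hat c^k$ is replaced by any convex combination of $\tilde c^0,\dots,\tilde c^{k-1}$, then* (i) *still holds, and* (ii) *holds with the bound $b_0/k$.*

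*Proof.* We may assume that $\varepsilon_k$ is non-increasing. For every tilt used below, (4) shows that the solution is unique and has first coordinate $0$. Since $-1\in\partial\varphi(0)$, a point $c\in\operatorname{dom}q$ with first coordinate $\xi\ge0$ then satisfies
$$
D^\sharp(c,c^\star)\ge\xi,\qquad \Pi(c,c^\star)\ge\varphi(\xi),\qquad D^\flat(c,c^\star)\ge\varphi(\xi)-\varphi'_+(0)\xi. \tag{6}
$$

(i) Put $\alpha_{-1}=\infty$ and
$$
\alpha_k=2^{-k-2}+\min\big\{\tfrac18,\ \varepsilon_k+C_1/\sqrt{k+1}\big\}.
$$
This sequence decreases strictly to $0$. On the interval $(3\alpha_j,3\alpha_{j-1})$, give $\varphi$ the slope
$$
\min\Big\{\delta_0,\ \min_{0\le i\le j}2\kappa(\alpha_i-\alpha_{i+1})\Big\}>0 .
$$
Then $\varphi$ is convex, $0$ is its only minimizer, and Lemma 2(ii) gives $|u_k-\xi_k|\le\alpha_k$.

We claim that $u_k\ge2\alpha_k$. This holds for $k=0$. Assume it for $k$, and let $j\le k$ be the least index with $u_k\ge2\alpha_j$. Then $\xi_k\le u_k+\alpha_k<3\alpha_{j-1}$, so Lemma 2(i) gives
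$$
u_{k+1}\ge2\alpha_j-2(\alpha_j-\alpha_{j+1})\ge2\alpha_{k+1}.
$$
Hence $\xi_i\ge\alpha_i\ge\alpha_k$ for all $i<k$. Since $\alpha_k\ge\varepsilon_k$ for large $k$, (6) proves (i) for every convex combination.

(ii) Take $\varphi(\xi)=\max\{-\xi,0,\xi-2\}$, so that $\delta=0$. Choose $\sigma$ so small that $\|s\|\le\delta_0$ and $|\langle s|c^0\rangle|\le\frac12$ on $2\Omega$. Then (B) follows from (4).

The variable $\gamma$ is a nonzero linear function of $t$. Its density is therefore at least some $m_0>0$ on an interval $(0,\gamma_0]$. By (5), (6) and $D^\sharp\ge0$,
$$
\mathbb E\,D^\sharp(\hat c^k,c^\star)\ \ge\ \frac{m_0}k\int_{1/k}^{\gamma_0}\Big(\frac{3\min\{1,\kappa/2\}}{8\gamma}-C_1\Big)\,d\gamma\ \ge\ b_0\frac{\log k}k
$$
for large $k$. Moreover, on the event $0<\gamma\le\kappa/(2k)$, we have $\xi_i\ge\frac38$ for all $i<k$. This event has probability at least $m_0\kappa/(2k)$ for large $k$, which proves the claim on convex combinations.

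(iii) Choose $\beta>0$ with $2\beta\le\delta_0$ and $\kappa/(16\beta)\ge C_1+1$. For $\xi\ge0$, let $\varphi(\xi)=\beta\xi+\psi(\xi)$, where
$$
\psi(\xi)=\int_0^\xi\min\{\beta,4\varepsilon_{\lfloor1/(2r)\rfloor}\}\,dr .
$$
Then $\psi$ is convex, $\psi'_+(0)=0$ and $\delta\le2\beta$. Integration over $[\frac1{2k},\frac1k]$ gives $\psi(1/k)\ge2\varepsilon_k/k$ for large $k$.

Choose $\sigma$ so small that $\|s\|\le\delta_0$ and $|\langle s|c^0\rangle|<\beta$ on $2\Omega$. Then (B) follows from (4). If $\gamma\ge0$, (5) gives $\sum_{i<k}\xi_i\ge1$ for $k\ge\kappa/(6\beta)$. By (6), $\Pi\ge\beta/k$ and $D^\flat\ge\psi(1/k)$ at $\hat c^k$. The event $\gamma\ge0$ contains $t=0$ and has probability $\frac12$, which proves (iii). ∎

*Remark 1.* Rasch and Chambolle [12] and Xue [19, Remark 3] point out that a small Bregman gap may say little about the iterates. Davis and Yin [8] give arbitrarily slow Douglas–Rachford iterates in Hilbert space. A slow drift towards a kink, which is the mechanism behind (5), is also used by Chen et al. [7]. They obtain ergodic KKT residuals of order $K^{-1/2}$ for ADMM on instances that depend on the horizon $K$.

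## 4 Convergence under a random tilt

In Sects. 4.1 and 4.2, $\mathcal A$ is any maximally monotone operator on $\mathbb R^n$ satisfying (B).

An orbit can stay away from its limit for $k$ steps in two ways. It can drift along a line at speed about $1/k$, or it can turn around the limit at speed up to about $1/\sqrt k$. The first event requires the operator to be flat to order $1/k$ in one direction. The second requires flatness only to order $1/\sqrt k$, but in two directions. We show that both events have probability $O(1/k)$.

### 4.1 An isolation lemma for monotone operators

For $\eta,R>0$, let $Z_t(\eta,R)$ be the set of all $z\in\mathbb B(c^\star,R)$ such that
$$
\langle s-t|z-c\rangle\le\eta\big(R^2+\|c-c^\star\|^2\big)\qquad\text{for all }(c,s)\in\operatorname{gra}\mathcal A. \tag{7}
$$
These are the approximate solutions at scale $R$. The set is convex, and it contains $c^\star$ by monotonicity.

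**Lemma 3.** *Assume* (B), *and let $j\in\{1,2\}$, $\eta>0$ and $0<\theta\le1$. Outside an event of probability at most*
$$
2\Big(\frac{360\,n^2\eta\Delta}{\theta^2\sigma}\Big)^j,
$$
*none of the sets $Z_t(\eta,R)$, $0<R\le\Delta$, contains a $j$-disc of radius $\theta R$.*

*Proof.* We may assume $j\le n$ and $360n^2\eta\Delta\le\theta^2\sigma$, since otherwise there is nothing to prove. Put $\vartheta=\theta/\sqrt{2n}$ and $\lambda=\sigma/\Delta$. Then
$$
\lambda\ge2\eta,\qquad 10\eta\Delta/\vartheta\le\sigma,\qquad (1+4\eta\Delta/\sigma)^n\le2. \tag{8}
$$

*Step 1: reduction to coordinate subspaces.* Let the columns of $U\in\mathbb R^{n\times j}$ be an orthonormal basis for the directions of a disc. Choose a set $J$ of $j$ rows that maximizes $|\det U_J|$, as in [9]. By Cramer's rule, the entries of $UU_J^{-1}$ lie in $[-1,1]$. Hence $\|U_J^{-1}\|=\|UU_J^{-1}\|\le\sqrt{2n}$.

So a $j$-disc of radius $\theta R$ has a coordinate projection onto $\mathbb R^j$ that contains a ball of radius $\vartheta R$. There are at most $n^j$ choices of $J$. Fix one, and write $c=(c',c'')$ for the coordinates inside and outside $J$. If $j=n$, the second block is absent.

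*Step 2: a measure on each slice.* By Minty's theorem, each $y\in\mathbb R^n$ determines a unique pair $(c(y),s(y))\in\operatorname{gra}\mathcal A$ with
$$
s'+\lambda c'=y',\qquad s''+4\eta c''=y''.
$$
This pair depends continuously on $y$. For fixed $y''$, define a Borel measure on $\mathbb R^j$ by
$$
\mu_{y''}(W)=\big|\{y':\ s(y)\in2\Omega,\ s'(y)\in W\}\big| .
$$
By (B), the admitted points $y'$ lie in a cube of side $6\sigma$. Thus the total mass is at most $(6\sigma)^j$. Put $H=(\lambda\vartheta^2/(20\eta))^j$ and
$$
E=\Big\{(t',y''):\ \sup_{r>0}\frac{\mu_{y''}(\mathbb B(t',r))}{|\mathbb B(t',r)|}\ge H\Big\}.
$$
This is a Borel set, because the supremum can be restricted to rational $r$.

The Hardy–Littlewood inequality [17, Theorem 7.4] states that the maximal function of a finite measure $\mu$ on $\mathbb R^j$ is at least $H$ on a set of measure at most $3^j\mu(\mathbb R^j)/H$. Therefore, for every $y''$,
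$$
|\{t':(t',y'')\in E\}|\le(18\sigma)^j/H. \tag{9}
$$

*Step 3: a ball of approximate solutions forces a large density.* Let $t\in\Omega$ and $R\le\Delta$, and suppose that the projection of $Z_t(\eta,R)$ contains $\mathbb B(\zeta,\vartheta R)$. Put $y''=t''+4\eta(c^\star)''$. We claim that $(t',y'')\in E$.

Take any $\xi\in\mathbb B(\zeta,\vartheta R/2)$, and let $(c,s)$ be the pair determined by $y=(t'+\lambda\xi,\ y'')$. With $w=s-t$ and $v=c-c^\star$, we have
$$
w'=\lambda(\xi-c'),\qquad w''=-4\eta v''.
$$
Choose a unit vector $e\in\mathbb R^j$ with $\langle w'|e\rangle=\|w'\|$, and a point $z\in Z_t(\eta,R)$ with $z'=\xi+\frac{\vartheta R}2e$. Then
$$
\begin{aligned}
\langle w|z-c\rangle&=\tfrac{\vartheta R}2\|w'\|+\lambda\|\xi-c'\|^2+4\eta\|v''\|^2-4\eta\langle v''|(z-c^\star)''\rangle\\
&\ge\tfrac{\vartheta R}2\|w'\|+\lambda\|\xi-c'\|^2+2\eta\|v''\|^2-2\eta R^2 .
\end{aligned}
$$
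On the other hand, $\|\xi-(c^\star)'\|\le R$, so (7) gives
$$
\langle w|z-c\rangle\le\eta\big(3R^2+2\|\xi-c'\|^2+\|v''\|^2\big).
$$
Since $\lambda\ge2\eta$, we obtain
$$
\tfrac{\vartheta R}2\|w'\|+\eta\|v''\|^2\le5\eta R^2 .
$$
Hence both $\|w'\|$ and $\|w''\|$ are at most $r=10\eta R/\vartheta$. By (8), $r\le\sigma$, so $s\in2\Omega$ and $s'\in\mathbb B(t',r)$.

As $\xi$ varies, $y'$ fills a ball of radius $\lambda\vartheta R/2$. Therefore
$$
\frac{\mu_{y''}(\mathbb B(t',r))}{|\mathbb B(t',r)|}\ge\Big(\frac{\lambda\vartheta R}{2r}\Big)^j=H,
$$
which proves the claim.

*Step 4: integration over the slices.* It remains to bound the measure of
$$
N_J=\{t\in\Omega:\ (t',\ t''+4\eta\,c^\star(t)'')\in E\}.
$$
For fixed $t'$, the map $t''\mapsto c^\star(t)''$ is monotone. Hence $t''\mapsto t''+4\eta\,c^\star(t)''$ does not decrease distances, and its inverse does not increase Lebesgue outer measure. Its values lie in a cube $Y$ of side $2\sigma+8\eta\Delta$ that does not depend on $t'$. By Fubini's theorem and (9),
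$$
|N_J|\le|E\cap(\mathbb R^j\times Y)|\le(18\sigma)^jH^{-1}(2\sigma+8\eta\Delta)^{n-j}.
$$
Dividing by $(2\sigma)^n$ and using (8), we get
$$
\mathbb P(N_J)\le\frac{2\cdot9^j}H=2\Big(\frac{360\,n\eta\Delta}{\theta^2\sigma}\Big)^j .
$$
Summation over $J$ completes the proof. ∎

*Remark 2.* For $j=1$, Lemma 3 is an analogue of the isolation lemmas of discrete optimization, such as the one in [4]. Its qualitative counterpart is the fact that a monotone map has values of dimension at least $j$ only on a set of codimension at least $j$; see [1]. The maximal function lets us treat all scales $R$ at once.

### 4.2 The halving time

Let $\tau=\tau(t)$ be the least integer $k\ge1$ such that
$$
\|c^{i+k}-c^\star\|_{\mathcal S}\le\tfrac12\|c^i-c^\star\|_{\mathcal S}\qquad\text{for all }i\ge0,
$$
and let $\tau=\infty$ if there is none.

**Theorem 2** (Tail of the halving time). *Let $\mathcal A$ be maximally monotone on $\mathbb R^n$, let* (3) *be admissible, and assume* (B). *Then*
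$$
\mathbb P(\tau>k)\le\frac Tk\quad\text{for all real }k>0,\qquad\text{where }\ T=C\Big(1+\frac{n^2\Delta}\sigma\Big)^2 .
$$

*Proof.* Let $m\ge 1$ be an integer and suppose that $\tau>2m$. Then there is an index $i$ such that $\rho=\|c^i-c^\star\|_{\mathcal S}>0$ and
$$
\rho/2<\|c^l-c^\star\|_{\mathcal S}\le\rho\qquad(i\le l\le i+2m).
$$
Put $R=2\sqrt\chi\rho$, so that $R\le2\chi\Delta$. Put also $\alpha=1/(8\chi)$, $I=\{i+m,\dots,i+2m-1\}$ and $z^l=\tilde c^l-c^\star$.

By Lemma 1(ii), $\|d^l\|\le CR/\sqrt m$ for $l\ge i+m$. Moreover, $\|c^l-c^\star\|\ge2\alpha R$ for $l\in I$, and $z^{l+1}-z^l=d^l-d^{l+1}-\mathcal Md^l$. So there is $m_1$, depending only on $\chi$, such that for $m\ge m_1$,
$$
\alpha R\le\|z^l\|\le R,\qquad\|z^{l+1}-z^l\|<\alpha R\qquad(l\in I). \tag{10}
$$

For every $(c,s)\in\operatorname{gra}\mathcal A$, monotonicity gives
$$
\langle s-t|\tilde c^l-c\rangle\le\langle\mathcal Qd^l|\tilde c^l-c\rangle. \tag{11}
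$$
For $l\in I$, the right side is at most $CR(R+\|c-c^\star\|)/\sqrt m$. Hence
$$
\tilde c^l\in Z_t(C/\sqrt m,\,R)\qquad(l\in I). \tag{12}
$$
The average $\bar c=\frac1m\sum_{l\in I}\tilde c^l$ satisfies a better bound. Averaging (11) and using Lemma 1(i), we get
$$
\langle s-t|\bar c-c\rangle\le\frac{\|c^{i+m}-c\|_{\mathcal S}^2}{2m}\le\frac\chi m\big(R^2+\|c-c^\star\|^2\big),
$$
that is,
$$
\bar c\in Z_t(\chi/m,\,R). \tag{13}
$$

Let $e=z^{i+m}/\|z^{i+m}\|$. There are two cases.

*Case 1: every $z^l$, $l\in I$, lies within $\alpha R/2$ of the line $\mathbb Re$.* By (10), $|\langle z^l|e\rangle|\ge\alpha R/2$, and consecutive values cannot have opposite signs. Hence $\|\bar c-c^\star\|\ge\alpha R/2$. By (13) and convexity, $Z_t(\chi/m,R)$ contains a $1$-disc of radius $\alpha R/4$.

*Case 2: some $z^l$, $l\in I$, lies farther from this line.* The triangle with vertices $c^\star,\tilde c^{i+m},\tilde c^l$ has area at least $\alpha^2R^2/4$ and perimeter at most $4R$. By (12) and convexity, $Z_t(C/\sqrt m,R)$ contains its inscribed disc, whose radius is at least $\alpha^2R/8$.

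Condition (B) also holds with $2\chi\Delta$ in place of $\Delta$. Lemma 3, with $j=1$ in the first case and $j=2$ in the second, gives
$$
\mathbb P(\tau>2m)\le C\,\frac{n^2\Delta}{\sigma m}+C\Big(\frac{n^2\Delta}{\sigma\sqrt m}\Big)^2\qquad(m\ge m_1).
$$
For $k\ge2m_1$, take $m=\lfloor k/2\rfloor$. For smaller $k$, the claim is trivial once $T\ge2m_1$. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, $\tau$ is finite almost surely, and for all $k\geq 0$,*
$$
\mathbb E\|\tilde c^k-c^\star\|\le\frac{C\Delta T}{k+1},\qquad \mathbb E\|c^{k+1}-c^k\|\le\frac{C\Delta T}{(k+1)^{3/2}}.
$$

*Proof.* The first claim is immediate. By the definition of $\tau$,
$$
\|c^k-c^\star\|_{\mathcal S}\le\sqrt\chi\,\Delta\,2^{-\lfloor k/\tau\rfloor}. \tag{14}
$$
For $k\ge1$, Theorem 2 gives
$$
\mathbb E\,2^{-\lfloor k/\tau\rfloor}=\sum_{l\ge1}2^{-l}\,\mathbb P(\tau>k/l)\le\frac{2T}k .
$$
Both bounds now follow from Lemma 1(ii). For the second, start from the index $\lfloor k/2\rfloor$. ∎

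*Remark 3.* If Lemma 3 is applied to (12) with $j=1$ only, the resulting tail is $O(k^{-1/2})$. This reflects the usual analysis, in which an error bound with modulus $a$ gives a halving time of order $a^2$ [14]. For linear programs, the square can be removed by restarting from averages [3]. In Theorem 2 the algorithm is unchanged, and the average appears only in the proof.

### 4.3 Sharpness of the tail

The problem of Theorem 1(ii) shows that the order $1/k$ in Corollary 1, and hence in Theorem 2, cannot be improved even for a fixed problem. The classical slow rotation shows that the square of $\Delta/\sigma$ and the exponent $3/2$ are also needed in a bound that is uniform over problems.

**Proposition 1.** *Fix $\chi$, and let $k\ge1$ be an integer with $k\sigma^2\ge1$. There is a PDS problem with $n=2$ and an initial point, satisfying* (B) *with $\Delta=2$, such that every admissible scheme with bound $\chi$ has*
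$$
\mathbb P(\tau>k)\ge\frac1{C\sigma^2k},\qquad \mathbb E\|c^{k+1}-c^k\|\ge\frac1{C\sigma^2k^{3/2}} .
$$

*Proof.* Let $f=g^*$ be the indicator function of $[-1,1]$, let $A=\omega\in(0,1]$, and let $c^0=(r,0)$ with $r=1/(8\chi)$.

If $\|t\|\le\omega r/2$, then $c^\circ=\mathcal K^{-1}t$ is a solution of norm at most $r/2$. By Lemma 1(ii), $\|\tilde c^i-c^\circ\|\le\frac38$. So the points $\tilde c^i$ and their limit lie in the open square. Hence $c^\star=c^\circ$ and $\mathcal Qd^i=\mathcal K(\tilde c^i-c^\star)$.

It follows that $\|d^i\|$ lies between $\omega\|c^i-c^\star\|_{\mathcal S}/C$ and $C\omega\|c^i-c^\star\|_{\mathcal S}$. By Lemma 1(i),
$$
\|c^{i+1}-c^\star\|_{\mathcal S}^2=\|c^i-c^\star\|_{\mathcal S}^2-\|d^i\|_{\mathcal G}^2\ge(1-C_2\omega^2)\|c^i-c^\star\|_{\mathcal S}^2,
$$
where $C_2\ge1$ depends only on $\chi$.

Take $\omega^2=1/(4C_2k)$. Then $\|c^k-c^\star\|_{\mathcal S}^2\ge\frac34\|c^0-c^\star\|_{\mathcal S}^2$. Thus $\tau>k$ and $\|c^{k+1}-c^k\|\ge1/(C\sqrt k)$. The disc $\|t\|\le\omega r/2$ lies in $\Omega$ and has probability $\pi\omega^2r^2/(16\sigma^2)$, which proves both bounds. ∎

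PDHG with unit steps is such a scheme, with $\chi=2$.

## 5 The matching upper bounds

We return to $\mathcal A=\partial q+\mathcal K$. Let $V$ be the subspace parallel to the affine hull of $\operatorname{dom}q$.

### 5.1 A fixed problem

**Theorem 3.** *Let* (3) *be admissible, let $\mathcal A^{-1}t\neq\emptyset$, and suppose that the limit $c^\star$ lies in $\operatorname{ri}\operatorname{dom}q$. Then*
$$
D^\flat(\hat c^k,c^\star)=o(1/k)\qquad\text{and}\qquad D^\sharp(\hat c^k,c^\star)\to0 .
$$

*Proof.* The function $q$ is Lipschitz continuous near $c^\star$, relative to $c^\star+V$. The second claim therefore follows from (2) and $\hat c^k\to c^\star$.

For $u\in V$, put $\phi(u)=\Pi(c^\star+u,c^\star)$, with the value $+\infty$ if $c^\star+u\notin\operatorname{dom}q$. Put $\phi_0(u)=\phi'(0;u)$. Then $\phi_0$ is finite and sublinear, and $0\le\phi_0\le\phi$. Define
$$
z^i=\tilde c^i-c^\star,\qquad U_k=\sum_{i<k}z^i,\qquad r_k=\sum_{i\ge k}\phi(z^i).
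$$
By Lemma 1, $z^k\to0$ and $r_k\to0$. By (2),
$$
k\,D^\flat(\hat c^k,c^\star)=k\,\phi(U_k/k)-\phi_0(U_k). \tag{15}
$$
The sequence $\phi_0(U_k)+r_k$ is non-negative and non-increasing. So $\phi_0(U_k)$ has a limit $\ell$.

Fix $m$ and $l$, and let $k>m+l$. Group the first $m$ terms of $U_k$ with the last $l$ terms. Convexity gives
$$
k\,\phi(U_k/k)\le r_m+(m+l)\,\phi\Big(\frac{U_m+U_k-U_{k-l}}{m+l}\Big).
$$
As $k\to\infty$, we have $U_k-U_{k-l}\to0$. If $l$ is large, $\phi$ is continuous at $U_m/(m+l)$. Hence
$$
\limsup_{k\to\infty}k\,\phi(U_k/k)\le r_m+(m+l)\,\phi\Big(\frac{U_m}{m+l}\Big).
$$
As $l\to\infty$, the right side tends to $r_m+\phi_0(U_m)$, and this tends to $\ell$ as $m\to\infty$. So the non-negative quantity (15) tends to $0$. ∎

### 5.2 The mean over the tilts

Assume (B) and $\mathcal A^{-1}(\Omega)\subset\operatorname{ri}\operatorname{dom}q$. The second condition is automatic if $q$ is real-valued. The set $\mathcal A^{-1}(\Omega)$ is compact, so there is a constant $L$ such that $q'(c^\star;u)\le L\|u\|$ for all $t\in\Omega$ and $u\in V$.

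**Theorem 4.** *Let* (3) *be admissible, and assume* (B) *and $\mathcal A^{-1}(\Omega)\subset\operatorname{ri}\operatorname{dom}q$. With $T$ as in Theorem 2, the following hold.*

(i) [Mean rate] *For all $k\ge1$,*
$$
\mathbb E\,D^\sharp(\hat c^k,c^\star)\le C\,\frac{\Delta^2+L\Delta T(1+\log k)}k .
$$

(ii) [Almost every tilt] *For almost every $t\in\Omega$, $\ D^\sharp(\hat c^k,c^\star)\le C(\Delta^2+L\Delta\tau)/k$ with $\tau<\infty$.*

(iii) [Tail averages] *The points $\check c^k=\frac1k\sum_{i=k}^{2k-1}\tilde c^i$ satisfy $\mathbb E\,D^\sharp(\check c^k,c^\star)\le C(\Delta^2+L\Delta T)/k$.*

(iv) [Lower distance] *$\mathbb E\,D^\flat(\hat c^k,c^\star)=o(1/k)$.*

*Proof.* By (2) and $D^\flat\le\Pi$, every $c\in\operatorname{dom}q$ satisfies
$$
D^\sharp(c,c^\star)\le\Pi(c,c^\star)+2L\|c-c^\star\| .
$$
For $c=\hat c^k$ and for $c=\check c^k$, Lemma 1(iv) and convexity bound the first term by $\chi\Delta^2/(2k)$.

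For (i) and (iii), average the first estimate of Corollary 1 over the relevant indices. For (ii), (14) and Lemma 1(ii) give $\sum_i\|\tilde c^i-c^\star\|\le C\Delta\tau$. Finally, $k\,D^\flat(\hat c^k,c^\star)\le\chi\Delta^2/2$, so (iv) follows from Theorem 3 and dominated convergence. ∎

Theorems 1, 3 and 4, together with Lemma 1(iv), establish Table 1.

## 6 Concluding remarks

Under the assumptions above, the $O(1/k)$ estimate of [19] extends from $\Pi$ to $D^\sharp$ for almost every tilt, but not for every tilt. In the mean, the extension costs exactly a factor $\log k$. Discarding the first half of the iterates removes this factor, and by Theorem 1 no convex averaging does better in general.

Two points remain open. We do not claim that the power $n^4$ in Theorem 2 is optimal. Also, our results on Bregman distances do not cover semi-definite metrics, such as that of the standard ADMM. Theorem 2 does apply to the reduced resolvent of [19, Theorem 3], provided that the reduced operator is maximal, satisfies (B), and is the operator being tilted. Transferring the estimate to the eliminated variables requires a further argument.

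## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 230, 259–316 (1999)
2. Anagnostides, I., Sandholm, T.: Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. In: NeurIPS (2024)
3. Applegate, D., Hinder, O., Lu, H., Lubin, M.: Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math. Program. 201, 133–184 (2023)
4. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35, 855–881 (2006)
5. Burachik, R.S., Martínez-Legaz, J.E.: On Bregman-type distances for convex functions and maximally monotone operators. Set-Valued Var. Anal. 26, 369–384 (2018)
6. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 120–145 (2011)
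7. Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
8. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. arXiv:1406.4834 (2014)
9. Goreinov, S.A., Tyrtyshnikov, E.E., Zamarashkin, N.L.: A theory of pseudoskeleton approximations. Linear Algebra Appl. 261, 1–21 (1997)
10. Kiwiel, K.C.: Proximal minimization methods with generalized Bregman functions. SIAM J. Control Optim. 35, 1142–1168 (1997)
11. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. 22, 130–185 (1976)
12. Rasch, J., Chambolle, A.: Inexact first-order primal-dual algorithms. arXiv:1803.10576 (2018)
13. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
14. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14, 877–898 (1976)
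15. Rockafellar, R.T.: Generic linear convergence through metric subregularity in a variable-metric extension of the proximal point algorithm. Comput. Optim. Appl. 86, 1327–1346 (2023)
16. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
17. Rudin, W.: Real and Complex Analysis, 3rd edn. McGraw-Hill (1987)
18. Xiong, Z.: High-probability polynomial-time complexity of restarted PDHG for linear programming. Preprint (2025)
19. Xue, F.: The operator splitting schemes revisited: primal-dual gap and degeneracy reduction by a unified analysis. arXiv:2302.09500 (2023)
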